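# The complexity of deciding error bounds for affine variational inequalities with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvable affine variational inequalities over polyhedra always have a local Lipschitz error bound. With second-order cone constraints the bound can fail, and we determine how hard it is to tell when. For rational data with a given solution, the problem is complete for $\forall\exists\mathbb R$, the second level of the real polynomial hierarchy. For symmetric linear complementarity problems in $n$ variables over cones of dimension at most three, it is already $\forall\exists\mathbb R$-hard to distinguish a Lipschitz bound from the failure of every Hölder bound with exponent at least $2^{-n/23}$. Hence, unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, no efficiently constructible condition of the form "there exist … such that for all …" characterizes the Lipschitz bound. For linear complementarity problems whose nonpolyhedral cones have bounded total dimension, the problem is $\Pi_2^p$-complete, already with one three-dimensional cone.

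*Keywords:* Lipschitz error bound; Hölder error bound; Variational inequality; Second-order cone; Real polynomial hierarchy

## 1. Introduction

Many convergence proofs for variational inequalities assume that a computable residual controls the distance to the solution set. For affine problems over polyhedra this assumption costs nothing. A local Lipschitz error bound always holds, by results of Robinson [18] and of Luo and Tseng [16], and the latter used it to prove linear convergence of matrix splitting methods.

For nonpolyhedral constraints, two kinds of results are available. The first gives Hölder bounds, for convex conic systems [15,22] and for polynomial systems [1,13]. The second gives sufficient conditions for a Lipschitz bound, through generalized derivatives [7] or strict complementarity [14].

Guo, Zhang and Ren [8] obtained a result of each kind for second-order cone constraints, and showed by example that the Lipschitz bound can fail. Ye and Zhou [23] gave further verifiable sufficient conditions for second-order cone complementarity problems. These works raise the question whether some condition of this sort is also necessary.

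We study the affine variational inequality (AVI) of [8]: find $x^*\in X$ with

$$\langle x-x^*,F(x^*)\rangle\ge 0\quad\forall x\in X,\qquad F(x)=Mx+q,\quad X=\{x\in\mathbb R^n\mid Ax-b\in Q\}.\tag{1}$$

Here $Q$ is a product of cones $Q_{m+1}=\{(s_0,\bar s)\in\mathbb R\times\mathbb R^m\mid s_0\ge\|\bar s\|\}$, and $Q_1=\mathbb R_+$. If $A=I$ and $b=0$, we call (1) a linear complementarity problem (LCP). It is *symmetric* if $M=M^T$.

Let $X^*$ be the solution set, let $[\cdot]_X$ be the projection onto $X$, and put $r(x)=\|x-[x-F(x)]_X\|$. Given $\bar x\in X^*$ and $\gamma\in(0,1]$, consider two properties.

- $(P_\gamma)$: there are $\tau,\delta>0$ with $\operatorname{dist}(x,X^*)\le\tau r(x)^\gamma$ whenever $\|x-\bar x\|\le\delta$.
- $(U_\gamma)$: there are $\tau,\delta>0$ with $\operatorname{dist}(x,X^*)\le\tau r(x)^\gamma$ whenever $r(x)\le\delta$.

Property $(U_1)$ is the Luo–Tseng error bound, and it implies all the others. An instance consists of rational data and a rational vector $\bar x$. It counts as negative if $\bar x\notin X^*$.

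The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of a sentence $\forall u\,\exists v\,\Phi(u,v)$. Here $u,v$ are real vectors and $\Phi$ is a Boolean combination of integer polynomial inequalities. The classes $\forall\mathbb R$ and $\exists\forall\mathbb R$ are defined likewise. The Boolean analogue of $\forall\exists\mathbb R$ is $\Pi_2^p$.

Our results are as follows.

1. For every fixed rational $\gamma\in(0,1]$, deciding $(P_\gamma)$ or $(U_\gamma)$ is $\forall\exists\mathbb R$-complete. Hardness holds for symmetric LCPs over cones of dimension at most three, with an exponential gap in the exponent (Theorem 4.5).
2. Consequently, unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, no $\exists\forall$ condition constructible in polynomial time is equivalent to the Lipschitz bound (Corollary 4.6). For monotone problems with $A$ of full row rank, an exact universal condition does exist (Proposition 4.7).
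3. For LCPs whose nonpolyhedral cones have bounded total dimension, deciding $(P_1)$ or $(U_1)$ is $\Pi_2^p$-complete. One cone $Q_3$ suffices for hardness (Theorem 3.2).

We know of no earlier complexity classification of the existence of an error bound. Hardness of local properties in optimization goes back to Murty and Kabadi [17], and Bürgisser and Cucker [4] classified continuity and Lipschitz properties of functions given by circuits. Second-level real completeness is known for an escape problem [5] and for the Hausdorff distance [10,19].

From [10] we take the idea of placing existential variables on a smaller scale than universal ones. That idea alone does not suffice here, because a true sentence must produce an error bound at every point. The main additional step replaces both real quantifiers by quantifiers over finite sets of nondegenerate solutions.

Section 2 converts systems of norm equations into symmetric LCPs and gives two examples. Section 3 treats a bounded nonpolyhedral part. Section 4 proves the main theorem and its consequences, and Section 5 concludes.

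## 2. Norm equations and two examples

Constants in $O(\cdot)$ estimates of distances and residuals may depend on the instance, but not on the point.

A *norm system* is a system $G(z)=0$ with

$$G_i(z)=\ell_{i0}(z)-\|\bar\ell_i(z)\|,$$

where $\ell_i=(\ell_{i0},\bar\ell_i)$ is a rational affine map into $\mathbb R^{m_i+1}$ and $m_i\in\{0,1,2\}$. The map $G$ is Lipschitz. Affine equations are the case $m_i=0$. With $m_i=1$, we write $\ell\ge0$ as $\ell-|\ell|=0$, and $\min\{a,c\}=0$ as $a+c-|a-c|=0$.

With $m_i=2$, we use

$$\psi(\rho,c,a)=\rho+c-\|(\rho-c,2a)\|.$$

It satisfies

$$\bigl(1+c+\|(1-c,2a)\|\bigr)\,\psi(1,c,a)=4(c-a^2).\tag{2}$$

The first factor is at least $2$. Thus $|\psi(1,c,a)|$ and $|c-a^2|$ are comparable on bounded sets.

If $G(0)=0$, we define $(P_\gamma)$ and $(U_\gamma)$ for $G$ using the residual $\|G(z)\|$, the solution set $G^{-1}(0)$ and the reference point $0$.

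**Lemma 2.1.** *Let $G$ be a norm system with $G(0)=0$, and let a rational $\beta>0$ be given with $\|z\|_\infty\le\beta$ on $G^{-1}(0)$. In polynomial time one can construct a symmetric LCP and a solution $\bar x$ such that:*

*(a) if $G$ satisfies $(U_1)$, so does the LCP;*

*(b) if the LCP satisfies $(P_\gamma)$, so does $G$.*

*The LCP has $\dim z+3\sum_i(m_i+1)+1$ variables. It has one cone $Q_3$ for each equation with $m_i=2$, and its other cones are $Q_1$ or $Q_2$.*

**Proof.** Let $\ell=(\ell_i)_i$. Use variables $x=(z,s,\sigma^+,\sigma^-,\mu)$, where $s,\sigma^+,\sigma^-$ have the same dimension as $\ell(z)$. Define $X$ by

$$z_j\ge-\beta,\qquad s_i\in Q_{m_i+1},\qquad \sigma^\pm\ge0,\qquad \mu\ge-1.$$

Put $\Delta=s-\ell(z)+\sigma^+-\sigma^-$, and let $F$ be the gradient of

$$\tfrac12\sum_i\bigl(s_{i0}^2-\|\bar s_i\|^2\bigr)+\tfrac12\|\Delta\|^2+\mu\sum_j(\sigma_j^++\sigma_j^-)+\tfrac12\mu^2 .$$

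After a translation this is a symmetric LCP.

The components of $x-[x-F(x)]_X$ belonging to $\sigma_j^\pm$ and $\mu$ are

$$\min\{\sigma_j^\pm,\ \mu\pm\Delta_j\},\qquad \min\Bigl\{\mu+1,\ \mu+\sum_j(\sigma_j^++\sigma_j^-)\Bigr\}.\tag{3}$$

The block belonging to $s_i$ is $s_i-[(0,2\bar s_i)-\Delta_i]_{Q_{m_i+1}}$. Since $(0,2\bar s_i)$ projects to $(\|\bar s_i\|,\bar s_i)$, this block is within $\|\Delta_i\|$ of $(s_{i0}-\|\bar s_i\|,0)$.

Put $x(z)=(z,\ell(z),0,0,0)$ and $\bar x=x(0)$. The formulas above give

$$r(x(z))=\|G(z)\|\qquad\text{if }\|z\|_\infty\le\beta.\tag{4}$$

Conversely, suppose $r=r(x)<1/2$. The first expression in (3) gives $\sigma_j^\pm\ge-r$ and $\mu\ge|\Delta_j|-r$. Hence $\mu+1>r$, and the second expression gives $\mu+\sum_j(\sigma_j^++\sigma_j^-)\le r$.

Each term of this sum is at least $-r$. Therefore $\mu$ and $\sigma^\pm$ are $O(r)$, and so is $\Delta$. Using the blocks belonging to $s$, we obtain

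$$\|x-x(z)\|+\|G(z)\|=O(r(x)).\tag{5}$$

By (4) and (5), $X^*=\{x(z)\mid G(z)=0\}$. Now (a) follows from (5), and (b) follows from (4). □

**Example 2.2.** Consider

$$0\le t\le1,\quad 0\le\varepsilon\le1,\quad \psi(1,\varepsilon,t)=0,\quad \min\{w,\varepsilon-w\}=0,\quad 2w\ge\varepsilon .$$

The solutions are $(t,\varepsilon,w)=(t,t^2,t^2)$ with $t\in[0,1]$. A point with small residual $r$ is within $O(r)$ of $(t,t^2,t^2)$ or of $(t,t^2,0)$, for some $t\in[0,1]$. In the second case the last inequality gives $t^2=O(r)$, so the point is again within $O(r)$ of a solution. Thus $(U_1)$ holds.

**Example 2.3.** Replace $2w\ge\varepsilon$ by $2w=\varepsilon$. The origin is now the only solution, while $(t,t^2,0)$ has residual $t^2$. Hence $(P_\gamma)$ fails for every $\gamma>1/2$.

The Lipschitz bound thus depends on whether a subsystem on the scale $t^2$ is solvable. Below, we put universal variables on the scale $t$ and existential variables on a smaller scale.

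## 3. Lipschitz error bounds with a bounded nonpolyhedral part

### 3.1. Preliminary

We use the following form of quantifier elimination.

**Theorem 3.1** ([2, Theorems 14.14 and 14.16]). *Consider a first-order formula over $\mathbb R$ with a bounded number of quantifier blocks and $k\ge2$ variables. Suppose its polynomials have degree at most $D\ge2$ and integer coefficients of bit size at most $L$. Then it is equivalent to a Boolean combination of sign conditions on integer polynomials of degree at most $D^{k^{O(1)}}$ and coefficient bit size at most $LD^{k^{O(1)}}$. These bounds do not depend on the number of polynomials. For fixed $k$ and $D$, sentences can be decided in polynomial time.*

We also use two facts about polyhedra.

- For every matrix $B$ there is $c$ such that $\operatorname{dist}(x,\{x'\mid Bx'\le h\})\le c\|(Bx-h)_+\|$ for all $x$ and all $h$ for which the set is nonempty (Hoffman [9]).
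- A polyhedron described by inequalities, each of polynomial bit size, is generated by points and directions, each of polynomial bit size. The converse also holds [20, Theorem 10.2].

### 3.2. Completeness for $\Pi_2^p$

**Theorem 3.2.** *Fix $d\ge3$. Consider LCPs in which the cones of dimension at least three have total dimension at most $d$. Deciding $(P_1)$ is $\Pi_2^p$-complete, and so is deciding $(U_1)$. Hardness holds for symmetric LCPs whose only nonpolyhedral cone is one copy of $Q_3$.*

**Proof.** *Hardness.* It is $\Pi_2^p$-complete to decide $\forall\xi\,\exists\omega\,\Phi(\xi,\omega)$, where $\xi,\omega$ are Boolean vectors and $\Phi$ is a conjunction of clauses [21]. Form the norm system

$$0\le t\le1,\qquad 0\le\varepsilon\le1,\qquad \psi(1,\varepsilon,t)=0,$$

$$\min\{y_j,t-y_j\}=0,\qquad \min\{y_j-y_j',\varepsilon-y_j'\}=0,\qquad \min\{w_i,\varepsilon-w_i\}=0 .$$

Represent the literals $\xi_j,\neg\xi_j,\omega_i,\neg\omega_i$ by $y_j',\ \varepsilon-y_j',\ w_i,\ \varepsilon-w_i$. For each clause, require the sum of its literals to be at least $\varepsilon$.

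For $t\in[0,1]$ and Boolean $\xi,\omega$, let $z(t,\xi,\omega)$ be the point

$$(t,\varepsilon,y,y',w)=(t,\,t^2,\,t\xi,\,t^2\xi,\,t^2\omega).$$

The solutions are those points of this form for which $t=0$ or $\Phi(\xi,\omega)$ holds.

Suppose the sentence is true, and let $z$ have residual $r\le1$. Reading the equations in order shows that $z$ is within $O(r)$ of some $z(t,\xi,\omega)$. If $(\xi,\omega)$ violates a clause, that clause gives $t^2=O(r)$. We may then replace $\omega$ by a satisfying assignment, moving a distance $O(t^2)=O(r)$. Thus $(U_1)$ holds.

Suppose instead that $\xi$ has no satisfying $\omega$. Then $z(t,\xi,0)$ has residual $O(t^2)$. The $(t,y)$-part of every solution is zero or lies on a ray $\mathbb R_+(1,\xi')$ with $\xi'\ne\xi$. The distance to the solution set is therefore at least a constant times $t$, and $(P_1)$ fails. Lemma 2.1 completes the reduction.

*Membership.* We can check $\bar x\in X^*$ in polynomial time. The substitution $(s_0,s_1)\mapsto(s_0+s_1,s_0-s_1)$, applied to a block of both $x$ and $F(x)$, turns $Q_2$ into $\mathbb R_+^2$. It changes residuals only by bounded factors. So assume $X=\mathbb R_+^m\times K$ with $\dim K\le d$.

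Let $a_1,\dots,a_{2m}$ be the affine functions $x_j,F_j(x)$ for $j\le m$. The sets $I,J$ below range over the index sets containing exactly one index from each such pair. Put

$$P=\{x\mid a_j(x)\ge0\ \forall j\},\qquad P_J=\{x\in P\mid a_j(x)=0\ \forall j\in J\}.$$

Let $\pi(x)=(x_K,F_K(x))$ collect the blocks belonging to $K$, and define

$$r_K(g_1,g_2)=\|g_1-[g_1-g_2]_K\|,\qquad \Gamma_J=\{g\in\pi(P_J)\mid r_K(g)=0\}.$$

Then $X^*=\bigcup_J\bigl(P_J\cap\pi^{-1}(\Gamma_J)\bigr)$.

*Step 1: it suffices to test points of the sets $P_I$.* Given $x$, let $I$ select the smaller member of each pair. Then $x$ violates the constraints of $P_I$ by at most $r(x)$. If $r(x)$ is small, $P_I$ is nonempty, since an infeasible linear system has a positive minimal violation. Hoffman's bound gives a point of $P_I$ within $O(r(x))$ of $x$. On $P_I$ we have $r=r_K\circ\pi$.

*Step 2: a formula for the distance.* For $x\in P$, the distance $\operatorname{dist}(x,X^*)$ is comparable to

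$$D(x)=\min_J\ \max\Bigl\{\max_{j\in J}a_j(x),\ \operatorname{dist}(\pi(x),\Gamma_J)\Bigr\}.$$

The estimate $D(x)=O(\operatorname{dist}(x,X^*))$ holds because $a_j$ and $\pi$ are Lipschitz. For the reverse estimate, take a nearest point $g\in\Gamma_J$ and apply Hoffman's bound to the system $x'\in P_J$, $\pi(x')=g$. Its constant does not depend on $g$.

*Step 3: a description of failure.* By Steps 1 and 2, $(P_1)$ fails if and only if, for every $e\in(0,1)$, there are $I$, a set $N\subseteq\{1,\dots,2m\}$ and a pair $(g,R)$ such that:

- (i) some $x\in P_I$ satisfies $\pi(x)=g$, $\|x-\bar x\|_\infty\le e$ and $a_j(x)\ge R$ for all $j\in N$;
- (ii) $r_K(g)\le e$ and $r_K(g)<eR$;
- (iii) $\operatorname{dist}(g,\Gamma_J)\ge R$ for every $J$ disjoint from $N$.

Indeed, (i) and (iii) imply $D(x)\ge R$. Conversely, if $D(x)\ge R>0$, take $N=\{j\mid a_j(x)\ge R\}$. For $(U_1)$, omit the condition $\|x-\bar x\|_\infty\le e$.

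*Step 4: small witnesses.* Condition (i) says that $(g,R,e)$ lies in a polyhedron $W_{I,N}$ of dimension at most $2d+2$. Both $W_{I,N}$ and $\pi(P_J)$ are affine images of explicitly given polyhedra. Hence they are described by inequalities of polynomial bit size.

By Theorem 3.1, conditions (i)–(iii) can be written using polynomials of bounded degree and polynomial bit size, although there may be exponentially many. The same is true of the set $E$ of those $e\in(0,1)$ for which a witness exists.

Nonzero roots of such univariate polynomials exceed a computable number $e^*=2^{-\mathrm{poly}}$. Since $E$ is upward closed, $E=(0,1)$ if and only if $e^*\in E$.

If a witness $(g,R)$ exists for $e^*$, there is one whose coordinates are algebraic numbers of bounded degree and polynomial bit size. To see this, project the witness set onto one coordinate. Choose a root of a defining polynomial, or a short rational between or beyond the roots. Fix that coordinate and repeat, a bounded number of times.

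*Step 5: verification.* By Carathéodory's theorem, each point of $W_{I,N}$ or $\pi(P_J)$ is generated by the images of a bounded number of points and directions of the original polyhedron. These generators have polynomial bit size, and their validity can be checked directly. Once they are specified, the remaining tests involve a bounded number of real variables and take polynomial time.

Thus, for given $I,N,g,R$, condition (i) is an NP statement and (ii) is a polynomial-time test. The negation of (iii) is also an NP statement: guess $J$ and generators for a point of $\Gamma_J$ at distance less than $R$ from $g$. Failure of the error bound is therefore in $\Sigma_2^p$. □

## 4. Lipschitz and Hölder error bounds in general

### 4.1. Preliminary

Our reduction starts from the following result, rescaled from $[0,1]$ to $[-1,1]$.

**Theorem 4.1** (Schaefer and Štefankovič [19]). *For integer polynomials $f$ of degree bounded by a suitable absolute constant, it is $\forall\exists\mathbb R$-complete to decide*

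$$\forall u\in[-1,1]^k\ \ \exists v\in[-1,1]^l:\quad f(u,v)=0.\tag{6}$$

Say that a property holds *for infinitesimal* $(e_1,\dots,e_m)$ if it holds for all sufficiently small $e_1>0$, then all sufficiently small $e_2>0$, and so on. Each threshold may depend on the preceding parameters.

A nonzero real polynomial has a constant nonzero sign for infinitesimal $e$. This is the sign of the term selected by first minimizing the exponent of $e_m$, then that of $e_{m-1}$, and so on. In particular, infinitesimal parameters avoid any fixed semialgebraic set of measure zero.

The next lemma is a form of the substitution technique in [4,11].

**Lemma 4.2.** *Let $\Phi(e_1,\dots,e_m)$ be a formula with integer coefficients, bounded degree and a bounded number of quantifier blocks. There is an integer $N$, polynomial in the length of $\Phi$ and computable from it, with the following property. If $\Phi$ holds for infinitesimal $e$, then it holds at $e_j=2^{-2^{jN}}$, $j=1,\dots,m$.*

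**Proof.** By Theorem 3.1, we can choose $N$ so that $\Phi$ is determined by the signs of polynomials of degree less than $2^N$ and coefficient bit size at most $2^N-2$.

Substitute $e_j=t^{2^{(j-1)N}}$. Distinct monomials become distinct powers of $t$, and the term selected above becomes the lowest one. At $t=2^{-2^N}$, that term exceeds the sum of all the others in absolute value. Each polynomial therefore has the same sign there as for infinitesimal $e$. □

### 4.2. Reduction to two finite sets

Call a system of polynomial equations and weak inequalities *regular* if it includes the bounds $|y_j|\le2$ on all its variables, and the Jacobian of its equations is square and nonsingular at every solution. Such a system has finitely many solutions.

**Proposition 4.3.** *From (6) one can construct, in polynomial time, two regular systems of bounded degree, in variables $y$ and $(y,w)$ respectively. Their solution sets $Y_1,Y_2$ satisfy $Y_1\ne\emptyset$, and (6) is true if and only if every $y\in Y_1$ extends to a point $(y,w)\in Y_2$.*

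**Proof.** Replace $f$ by its square, and put $\varphi(u)=\min_{v\in[-1,1]^l}f(u,v)$. Then (6) says that $\varphi$ vanishes on $[-1,1]^k$.

*Step 1: candidates for a counterexample.* For $a\in\mathbb R^k$, let $W_a$ be the set of tuples $(u,v^0,\dots,v^k,\lambda_0,\dots,\lambda_k)$, with all coordinates in $[-1,1]$, that satisfy

$$\begin{gathered}\sum_i\lambda_i^2=1,\qquad f(u,v^i)=f(u,v^0),\qquad \bigl(1-(v^i_j)^2\bigr)\,\partial_{v_j}f(u,v^i)=0,\\ (1-u_j^2)\Bigl(a_j+\sum_i\lambda_i^2\,\partial_{u_j}f(u,v^i)\Bigr)=0\end{gathered}\tag{7}$$

for all relevant $i,j$. We claim that every maximizer $u^*$ of $\varphi(u)+\langle a,u\rangle$ over $[-1,1]^k$ is the $u$-part of a point of $W_a$.

Let $V$ be the compact set of minimizers of $f(u^*,\cdot)$ on $[-1,1]^l$, and let $J=\{j\mid |u_j^*|<1\}$. Danskin's formula gives

$$\min_{v\in V}\langle a+\nabla_uf(u^*,v),\xi\rangle\le0$$

for every $\xi$ supported on $J$. By separation, zero lies in the convex hull of the vectors $(a+\nabla_uf(u^*,v))_J$, $v\in V$. Carathéodory's theorem supplies $v^0,\dots,v^k\in V$ and weights $\lambda_i^2$. They satisfy (7).

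*Step 2: generically, there are finitely many candidates.* We show that $u$ takes finitely many values on $W_a$ whenever $a$ lies outside a semialgebraic set of measure zero. A related finiteness result for subdifferentials appears in [6].

Partition $\{(a,\omega)\mid\omega\in W_a\}$ into finitely many smooth semialgebraic manifolds [3, Chapter 9]. By Sard's theorem, we may assume that $a$ is a regular value of the projection to $\mathbb R^k$ on each of them.

On any manifold, an identity $(1-\zeta^2)g=0$ implies $g\,d\zeta=0$, because $\zeta$ is locally constant wherever $g\ne0$. Apply this to (7). Since all the functions $f(u,v^i)$ coincide, on each manifold we get

$$d\bigl(f(u,v^0)+\langle a,u\rangle\bigr)=\sum_i\lambda_i^2\,d\bigl(f(u,v^i)\bigr)+\langle a,du\rangle+\langle u,da\rangle=\langle u,da\rangle .$$

Taking the exterior derivative gives $\sum_j du_j\wedge da_j=0$.

Let $\xi$ be tangent to the fibre over $a$, so $da(\xi)=0$. By regularity, there is a tangent vector $\xi'$ for which $da(\xi')$ is the $j$th unit vector. Evaluating the two-form on $(\xi,\xi')$ gives $du_j(\xi)=0$. Thus $u$ is locally constant on each manifold's fibre. These fibres have finitely many components, which proves the assertion.

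*Step 3: the two systems.* For each coordinate $\zeta$ of the tuple in (7), introduce a new coordinate $\zeta'$, and collect all coordinates in $y$. Let $H(a,y)$ be the sum of the squared residuals of (7) and of the equations $\zeta^2+\zeta'^2=1$. The zeros of $H(a,\cdot)$ have all coordinates in $[-1,1]$ and project onto $W_a$.

Similarly, for $w=(v,v')$, put

$$h(u,w)=f(u,v)+\sum_j(v_j^2+v_j'^2-1)^2 .$$

The first system is

$$\nabla_yH(a,y)=\alpha,\qquad \|u\|_\infty\le1+\eta,\qquad \|y\|_\infty\le2.\tag{8}$$

The second consists of (8) and

$$\nabla_wh(u,w)=\alpha',\qquad h(u,w)\le\eta,\qquad \|w\|_\infty\le2.\tag{9}$$

We verify the assertions of the proposition for infinitesimal parameters $(a,\eta,\alpha,\alpha')$, in this order.

By Sard's theorem, $\alpha$ is a regular value of $\nabla_yH(a,\cdot)$. So (8) is regular and $Y_1$ is finite. Next, $\alpha'$ is a regular value of $\nabla_wh(u,\cdot)$ for each of the finitely many $u$ occurring in $Y_1$. The second system has a block triangular Jacobian and is also regular.

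Having chosen $a$, fix $u^*$ as in Step 1. Having chosen $\eta$, let $B$ be any closed ball about $u^*$, of positive radius less than $\eta$, that contains no other $u$-part of $W_a$. Such balls exist by Step 2.

On the compact set $\{y\mid u\in B,\ \|y\|_\infty\le2\}$, the function $H(a,\cdot)$ has a zero, but none on the boundary. For small $\alpha$, the minimum of $H(a,y)-\langle\alpha,y\rangle$ over this set is therefore attained in the interior. Hence

$$Y_1\text{ contains a point with }u\in B.\tag{10}$$

In particular, $Y_1\ne\emptyset$.

Suppose (6) is true. Since $f$ is a square, every $u$ with $\|u\|_\infty\le1+\eta$ admits $w\in[-1,1]^{2l}$ with $h(u,w)=O(\eta^2)$. For small $\eta$, this value is at most $\eta/2$.

For small $\alpha'$, a minimizer of $h(u,w)-\langle\alpha',w\rangle$ over $[-2,2]^{2l}$ therefore has $h\le\eta$. It is interior, because $h\ge9$ on the boundary. It satisfies (9), so every point of $Y_1$ extends.

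Suppose (6) is false. For small $a$ we have $\varphi(u^*)>0$, and thus $h(u^*,\cdot)$ has a positive minimum on $[-2,2]^{2l}$. Choose $\eta$ below this minimum. Then choose $B$ so small that $h>\eta$ on $B\times[-2,2]^{2l}$. The point in (10) does not extend.

*Step 4: removing the parameters.* The assertions just verified are regularity, nonemptiness and the equivalence with (6). Together they form a formula in $(a,\eta,\alpha,\alpha')$ of polynomial length, bounded degree and a bounded number of quantifier blocks. For example, nonsingularity says that every vector in the kernel of the Jacobian is zero.

By Lemma 4.2, the assertions hold when the $j$th scalar parameter equals $2^{-2^{jN}}$. Append to $y$ polynomially many variables $c_i\in[-2,2]$ satisfying

$$2c_0=1,\qquad c_{i+1}=c_i^2,$$

and replace the $j$th parameter by $c_{jN}$. The Jacobians remain block triangular and nonsingular. □

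### 4.3. Completeness for $\forall\exists\mathbb R$

At the vertex of a second-order cone, a regular system can be rescaled without changing its error bound constant.

**Lemma 4.4.** *From a regular system of bounded degree with solution set $Y$, one can construct in polynomial time an integer $\beta$ and a positively homogeneous norm system $G(\rho,z)=0$. The vector $z$ contains the original variables. With $Z=\{z\mid G(1,z)=0\}$, the following hold.*

*(a) Projection onto the original variables is a bijection from $Z$ to $Y$.*

*(b) If $G(\rho,z)=0$, then $\|z\|_\infty\le\beta\rho$.*

*(c) If $Y\ne\emptyset$, then $\operatorname{dist}(z,\rho Z)=O(\|G(\rho,z)\|)$, uniformly in $\rho\ge0$ and $z$.*

**Proof.** Use $4ac=(a+c)^2-(a-c)^2$ to evaluate the polynomials by introducing variables $z_j=l_j(z)^2$. Each $l_j$ is affine in earlier variables. The original equations and inequalities become affine in $z$. Since the degree is bounded, we can compute $\beta$, of polynomial bit size, that bounds all these variables when the original ones lie in $[-2,2]$.

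Homogenize all affine functions by multiplying their constant terms by $\rho$. Let $G$ consist of:

- the homogenized equations and inequalities;
- the equations $\psi(\rho,z_j,l_j(\rho,z))=0$;
- the inequalities $\beta\rho\pm z_j\ge0$ for all coordinates of $z$.

Statements (a) and (b) follow. The last inequalities also give (c) for $\rho=0$.

For $\rho>0$, homogeneity reduces (c) to $\rho=1$. At a point $z^*\in Z$, the equations $z_j=l_j(z)^2$ and the affine equations have a nonsingular joint Jacobian. By (2), $\|z-z^*\|=O(\|G(1,z)\|)$ near $z^*$.

For large $z$, the inequalities $\beta\pm z_j\ge0$ give $\|z\|=O(\|G(1,z)\|)$. On the remaining compact set, $\|G(1,\cdot)\|$ has a positive minimum. □

**Theorem 4.5.** *For every fixed rational $\gamma\in(0,1]$, each of $(P_\gamma)$ and $(U_\gamma)$ is $\forall\exists\mathbb R$-complete to decide for Problem (1). No constraint qualification is assumed.*

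*Moreover, for symmetric LCPs in $n$ variables over cones of dimension at most three, it is $\forall\exists\mathbb R$-hard to distinguish the following cases:*

- *$(U_1)$ holds;*
- *$(P_{\gamma'})$ fails for every $\gamma'\ge2^{-n/23}$.*

**Proof.** *Hardness.* Start with (6), and apply Proposition 4.3 and Lemma 4.4. We obtain norm systems $G_1,G_2$ with finite sets $Z_1,Z_2$. Write $y(\cdot)$ for the $y$-part of a vector in either system. Then $Z_1\ne\emptyset$, and (6) is true exactly when every $\zeta\in Z_1$ has a *lift*, meaning a point $\zeta'\in Z_2$ with $y(\zeta')=y(\zeta)$.

Let $\kappa$ be a positive integer, to be chosen below, and put $K=2^\kappa+1$. With $\theta_0$ standing for $t$, consider

$$\begin{gathered}0\le t\le1,\qquad G_1(t,z)=0,\qquad \theta_{i+1}=\theta_i^2\quad(0\le i<\kappa),\\ \varepsilon=\theta_\kappa t,\qquad y(z')=\theta_\kappa\,y(z),\qquad G_2(\varepsilon,z')=0.\end{gathered}\tag{11}$$

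Write each product as a difference of squares, with a new variable for each square. Express all squaring equations through $\psi(1,\cdot,\cdot)=0$. Finally, confine every variable to $[-\beta,\beta]$, where $\beta$ is at least $9$ and at least both bounds from Lemma 4.4. The result is a norm system.

Let $z(t,\zeta,\zeta')$ denote the point with

$$z=t\zeta,\qquad \theta_i=t^{2^i},\qquad \varepsilon=t^K,\qquad z'=t^K\zeta',$$

and with the auxiliary squares evaluated exactly. By homogeneity and Lemma 4.4(b), the solutions are the origin and the points $z(t,\zeta,\zeta')$ with $0<t\le1$, $\zeta\in Z_1$ and $\zeta'$ a lift of $\zeta$.

Suppose (6) is true, so that $Z_2\ne\emptyset$ as well. Consider a point with residual $r\le1$. It lies in a fixed bounded set, where (2) applies. Move $t$ into $[0,1]$, by a distance $O(r)$.

Lemma 4.4(c) gives $z=t\zeta+O(r)$ for some $\zeta\in Z_1$. The squaring and product equations then determine $\theta_i$ and the auxiliary squares up to $O(r)$, and give

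$$\varepsilon=t^K+O(r),\qquad y(z')=t^Ky(\zeta)+O(r).$$

Consequently $G_2(t^K,z')=O(r)$. A second application of Lemma 4.4(c) gives $z'=t^K\zeta'+O(r)$ for some $\zeta'\in Z_2$.

If $\zeta'$ is a lift of $\zeta$, we have found a solution within $O(r)$. Otherwise,

$$t^K\|y(\zeta')-y(\zeta)\|=O(r).$$

Since $Z_1$ and $Z_2$ are finite, this implies $t^K=O(r)$. Replacing $\zeta'$ by a lift of $\zeta$ then moves the point by only $O(r)$. Thus $(U_1)$ holds.

Suppose (6) is false, and choose $\zeta\in Z_1$ without a lift. Let $\zeta'$ have $y$-part $y(\zeta)$ and all other coordinates zero. At $z(t,\zeta,\zeta')$, every constraint holds except $G_2=0$, whose residual is $t^K\|G_2(1,\zeta')\|$.

The $(t,z)$-part of every solution is zero or lies on one of the finitely many rays $\mathbb R_+(1,\zeta'')$ with $\zeta''\in Z_1\setminus\{\zeta\}$. Hence the distance to the solution set is at least a constant times $t$. Letting $t\downarrow0$ shows that $(P_{\gamma'})$ fails for $\gamma'>1/K$.

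Now apply Lemma 2.1. Each additional squaring adds one variable, one equation with $m_i=2$ and two bounds with $m_i=1$. It therefore adds $1+3(3+2+2)=22$ variables to the LCP. Thus $n=n_0+22\kappa$, where $n_0$ is polynomial in the size of (6).

Choose $\kappa=\max\{n_0,\lceil\log_2(1/\gamma)\rceil\}$. Then $1/K<\gamma$ and $1/K<2^{-n/23}$. This proves all the hardness assertions.

*Membership.* We first express the distance to $X^*$ without a constraint qualification. We claim that $\operatorname{dist}(x,X^*)\le R$ if and only if, for every $\varepsilon>0$, there are $x^*\in X$ and $\lambda\in Q$ with

$$\|x-x^*\|\le R,\qquad \|A^T\lambda-F(x^*)\|\le\varepsilon,\qquad \langle\lambda,Ax^*-b\rangle\le\varepsilon.\tag{12}$$

If (12) holds, then for all $x'\in X$,

$$\langle F(x^*),x'-x^*\rangle\ge-\varepsilon(1+\|x'-x^*\|).$$

Any cluster point of $x^*$ as $\varepsilon\downarrow0$ is therefore a solution within distance $R$ of $x$.

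Conversely, let $x^*\in X^*$. It suffices to show that $(F(x^*),0)$ lies in the closure of the cone

$$\{(A^T\lambda,\ \langle\lambda,Ax^*-b\rangle+s)\mid\lambda\in Q,\ s\ge0\}.$$

Otherwise, separation and self-duality of $Q$ give $\xi$ and $\sigma\ge0$ with

$$A\xi+\sigma(Ax^*-b)\in Q,\qquad \langle F(x^*),\xi\rangle<0.$$

Then $x^*+\xi/(1+\sigma)\in X$, contradicting (1). This proves the claim.

For $e>0$, let $\Psi(e)$ state the error bound with $\delta=e$ and $\tau=1/e$. Quantify universally over $x$, $p$ and $\varepsilon>0$. Under the premises $p=[x-F(x)]_X$ and the relevant $\delta$-condition, require (12) with $R=\|x-p\|^\gamma/e$.

The negation of the projection premise is existential. It says that $p\notin X$, or that some $x'\in X$ satisfies $\langle x-F(x)-p,x'-p\rangle>0$. Since $\gamma$ is a fixed rational, $\Psi(e)$ is a $\forall\exists$ formula of polynomial length and bounded degree.

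If the error bound holds, $\Psi(e)$ holds for all small $e$. By Lemma 4.2, the bound is therefore equivalent to $\Psi(2^{-2^N})$. Define this number by repeated squaring in universally quantified variables, and add the universal statement $\bar x\in X^*$. The result is a $\forall\exists$ sentence of polynomial length. □

### 4.4. Consequences for verifiable conditions

Sufficient conditions for error bounds commonly say that an explicit system has no nonzero solution, or that some constant bounds all solutions of such a system. When the system has polynomial size, both kinds fall under the following corollary.

**Corollary 4.6.** *Consider symmetric LCPs in $n$ variables over cones of dimension at most three. Suppose a polynomial-time procedure assigns to each instance a real $\exists\forall$ sentence, where either quantifier block may be empty. Suppose the sentence is true whenever $(U_1)$ holds, and false whenever $(P_\gamma)$ fails for $\gamma=2^{-n/23}$. Then $\forall\exists\mathbb R=\exists\forall\mathbb R$.*

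**Proof.** Theorem 4.5 gives $\forall\exists\mathbb R\subseteq\exists\forall\mathbb R$. Taking complements gives the reverse inclusion. □

Unless this collapse occurs, every sufficient condition of this form misses some instances with a Lipschitz bound. This remains true if the condition is only required to guarantee the exponent $2^{-n/23}$.

Monotonicity removes the second quantifier. The proof uses the known connection between error bounds and the proximal point method; see [12].

**Proposition 4.7.** *If $M+M^T$ is positive semidefinite and $A$ has full row rank, then deciding $(P_1)$ or $(U_1)$ is in $\forall\mathbb R$.*

**Proof.** Let $T=F+N_X$, where $N_X$ is the normal cone mapping. This operator is maximal monotone. For $v\in T(x)$ we have $r(x)\le\|v\|$. For arbitrary $x$ and $p=[x-F(x)]_X$, we have $(I-M)(x-p)\in T(p)$.

Hence $(U_1)$ is equivalent to $\operatorname{dist}(x,X^*)\le\tau\|v\|$ for all sufficiently small $v\in T(x)$, with some constant $\tau$.

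Consider the condition

$$v\in T(x),\quad v'\in T(x'),\quad x=x'+v'/e,\quad \|v\|\le e\quad\Longrightarrow\quad\|v'\|\le\tfrac12\|v\|.\tag{13}$$

Monotonicity gives $\|x-x'\|^2+\|x'-x^*\|^2\le\|x-x^*\|^2$ for all $x^*\in X^*$. Under $(U_1)$ we obtain $\|v'\|\le e\tau\|v\|$, so (13) holds for all small $e>0$.

Conversely, if (13) holds, the successive proximal steps from $x$ have lengths at most $2^{-j}\|v\|/e$, $j\ge1$. They converge to a solution within $\|v\|/e$ of $x$, which proves $(U_1)$. For $(P_1)$, add the premise $\|x-\bar x\|\le e$, which proximal steps preserve.

Since $A$ has full row rank, $v\in T(x)$ means that $v=F(x)-A^T\lambda$ for some $\lambda$ with $Q\ni\lambda\perp Ax-b\in Q$. Thus (13) is a universal formula. Lemma 4.2 eliminates $e$ as before. □

## 5. Conclusion

For a solvable polyhedral LCP, the local Lipschitz error bound is automatic. One cone $Q_3$ makes its existence $\Pi_2^p$-complete to decide, and arbitrarily many make it $\forall\exists\mathbb R$-complete. Both hardness results hold with $M$ symmetric and $A=I$, so the full row rank assumption used for the Hölder bound in [8] does not remove the difficulty.

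The completeness theorems are unconditional, while the nonexistence of an exact $\exists\forall$ criterion assumes $\forall\exists\mathbb R\ne\exists\forall\mathbb R$. We have not determined the exact complexity for monotone problems, or for a fixed number of cones of unbounded dimension.
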